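# Equitable block models are recoverable below the spectral threshold under adversarial noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Community recovery in a sparse graph is believed to be hard when the informative eigenvalues are hidden in the bulk of the spectrum. A standard example is the equitable block model, where each node has a prescribed number of neighbors in each community. Its communities give exact eigenvectors, but one wrong edge can destroy them, so they have been regarded as an algebraic accident of no use under noise. We show that they tolerate polynomially many errors. For every degree $d\ge3$ and every equitable model strictly below the Kesten–Stigum threshold, there is a $c>0$ such that, after an adversary edits any $t\le n^c$ edges, a polynomial time algorithm misclassifies only $O(t)$ nodes. This error has optimal order. The algorithm needs no eigengap. It relies on a proof that the other eigenvectors near a planted eigenvalue are delocalized and have Gaussian entries, up to polynomially small error.

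## 1 Introduction

Efficient recovery in the equitable block model has been proved above the Kesten–Stigum threshold [7], and robust detection has been proved in the same regime [2, 14]. Below the threshold, Brito et al. [7] left efficient recovery open. It was later observed that the noiseless model has exact eigenvectors which an algorithm could look for [4, 2, 14]. Such algorithms were considered brittle, like Gaussian elimination for XOR-SAT, and the model with $\delta n$ rewired edges is conjectured to be hard [2, 14]. This leaves open whether recovery below the threshold can tolerate any growing amount of noise. In this paper we prove that it tolerates $n^c$ edits, even when they are chosen by an adversary who sees the graph and the communities.

## 2 The equitable block model with corrupted edges

Fix $K\ge2$ and a $K\times K$ matrix $B$ of non-negative integers whose rows sum to $d$. Fix positive proportions $\rho_{1:K}$ with $\rho_kB_{kl}=\rho_lB_{lk}$. An unknown labeling $\sigma:[n]\to[K]$ has classes of sizes $n_k=\rho_kn$, with $n_kB_{kk}$ even.

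The *equitable block model* draws a simple graph uniformly among those in which every node of class $k$ has exactly $B_{kl}$ neighbors in class $l$. We denote its adjacency matrix by $A$. The model includes the regular block model of [7], the equitable SBM of [2], and random lifts of simple regular graphs [14].

We observe $\hat A$, obtained from $A$ by inserting or deleting at most $t$ edges. The set of endpoints of these edges is denoted by $S$. Thus $|S|\le 2t$, and $\hat A-A$ is supported on $S\times S$.

The matrix $B$ is self-adjoint in $L^2(\rho)$. The following standard fact results from counting the edges between classes.

**Proposition 1.** *If $B\phi=\lambda\phi$, then $x_v=\phi(\sigma(v))$ satisfies $Ax=\lambda x$. If $\bar y\in\mathbb R^K$ denotes the class means of $y\in\mathbb R^n$, then $\overline{Ay}=B\bar y$.*

We call these piecewise constant eigenvectors *planted*, and those orthogonal to them *spurious*. The spurious eigenvalues fill the *bulk* $[-2\sqrt{d-1},2\sqrt{d-1}]$. The model is *below the threshold* when the planted eigenvalues, apart from the trivial one, lie inside the bulk.

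For an eigenvalue $\lambda$ of $B$ with multiplicity $p$, let $\phi_{1:p}$ be an $L^2(\rho)$-orthonormal basis of its eigenspace. Let $X_\lambda\in\mathbb R^{n\times p}$ contain the corresponding planted eigenvectors, so that $X_\lambda^TX_\lambda=nI$.

Given any labeling, we say that a node with label $k$ is *violated* if the label counts of its neighbors in $\hat A$ differ from row $k$ of $B$.

## 3 Clustering algorithm and main result

Throughout, we set
$$c=\frac1{10^6dK^2},\qquad \tau=2n^c,\qquad M=\lceil n^{25c}\rceil,\qquad b_0=12(d+2)^3 .$$

> **Algorithm 1.** *Input:* $\hat A$ and $B$. *Output:* a labeling $\hat\sigma$.
>
> For each eigenvalue $\lambda\ne d$ of $B$, with multiplicity $p$, do steps 1–3.
>
> 1. Let $U\in\mathbb R^{n\times m}$ contain the eigenvectors of $\hat A$ with eigenvalues within $M/n$ of $\lambda$, scaled so that $U^TU=nI$.
> 2. Form $\tilde U$ by setting to zero the rows of $U$ longer than $M$. For $j=3,\dots,2K$, let $T_j$ be the $j$-th cumulant tensor of a uniformly random row of $\tilde U$, written as an $m\times m^{j-1}$ matrix.
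> 3. Let $\hat W$ contain the top $p$ unit eigenvectors of $\sum_jT_jT_j^T$. Set $\hat X_\lambda=U\hat W$.
> 4. Place the matrices $\hat X_\lambda$ side by side. Cluster the rows around the $K$-tuple of rows with least K-means cost. Name the clusters $1,\dots,K$ so as to minimize the number of violated nodes.
> 5. While relabeling some set of at most $b_0$ nodes lowers the number of violated nodes, do so.

As usual, we treat symmetric eigendecomposition as a polynomial time primitive. For fixed $B$ the algorithm then runs in polynomial time. It does not need to know $t$.

**Theorem 2 (Mis-clustering bound below the threshold).** *Let $A$ be drawn from the equitable block model with a fixed matrix $B$. Assume:*

**Assumption 1.** $d\ge3$.

**Assumption 2.** *The eigenvalue $d$ of $B$ is simple, and every other eigenvalue satisfies $\lambda^2<4(d-1)$.*

*Then with probability $1-o(1)$ the following holds for all $t\le n^c$ and all graphs $\hat A$ within $t$ edits of $A$. Up to renaming the classes, the output of Algorithm 1 satisfies*
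$$\#\{v:\hat\sigma(v)\neq\sigma(v)\}\le 8(d+3)\,t .$$

The order of the bound cannot be improved. With $t$ edits, an adversary can exchange the neighborhoods of $\lfloor t/4d\rfloor$ pairs of nodes from different classes, and the result is a noiseless sample with other labels. For $t=0$ the theorem gives exact recovery. The exponent $c$ is very small, and we have not tried to optimize it.

### 3.1 Outline of the proof and main techniques

Perturbation bounds based on an eigengap do not apply to $\hat A$. The perturbation has norm at least 1, while the eigenvalues near $\lambda$ are about $1/n$ apart. We proceed in three steps instead.

First, we show that the edits mix each planted eigenvector with only $n^{O(c)}$ spurious ones. To prove this we cut $M$ random edges and let the loose ends absorb waves, as if infinite trees were attached to them. The resolvent between loose ends is then bounded, however close the energy is to the real axis. Moreover, the edges leaving any small ball are exchangeable with the loose ends, and this gives probability bounds strong enough to cover all choices of $S$.

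Second, we show that every bounded approximate eigenvector looks like a planted vector plus Gaussian noise. Cumulants of order three and higher ignore Gaussian noise, so they reveal the planted directions.

Third, local search reduces $o(n)$ errors to $O(t)$.

### 3.2 Delocalization and Gaussianity of the spurious eigenvectors

From now on, Assumptions 1 and 2 hold and $\lambda\neq d$ is an eigenvalue of $B$. Constants $C$, $C_0$ and $O(\cdot)$ depend only on $B$. "W.h.p." means with probability $1-o(1)$.

**Proposition 3 (Delocalization despite corrupted equations).** *Let $\eta=M/n$. W.h.p., for all $y\in\mathbb R^n$ and all sets $S$ with $|S|\le\tau$,*
$$\#\{v:y_v^2>C_0\,\mathcal E\}\le C_0\tau,\qquad\text{where }\ \mathcal E=\eta\|y\|^2+\frac1\eta\sum_{v\notin S}\big((A-\lambda)y\big)_v^2 .$$

This inequality gives both properties that we need from step 1 of the algorithm.

**Proposition 4 (The spectral window).** *Let $P=UU^T/n$. W.h.p., for every $\hat A$ allowed in Theorem 2:*

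*(a) $\|(I-P)X_\lambda\|_F^2\le Cn\tau^2/M$.*

*(b) $nP_{vv}\le C\tau M$ for all but $C\tau$ nodes. In particular, $m\le C\tau M$.*

The next theorem plays the role usually played by the eigengap.

**Theorem 5 (Gaussianity within classes).** *W.h.p. the following holds for all $y\in\mathbb R^n$ with $\|y\|_\infty\le1$ and $\|(A-\lambda)y\|^2\le\sqrt n$. Let $\kappa_j^{(k)}$ be the $j$-th cumulant of $y_v$, for $v$ uniform in class $k$. Then, for all $k,l$ and $3\le j\le 2K$,*
$$|\kappa_j^{(k)}|+|\kappa_2^{(k)}-\kappa_2^{(l)}|\le Cn^{-1/(2000dK)} .$$

**Proposition 6 (Local search).** *W.h.p., for every allowed $\hat A$, step 5 turns any labeling with $o(n)$ errors into one with at most $8(d+3)t$ errors.*

The proofs are in Sections 6 and 7.

## 4 Related work

**Earlier results and ideas we use.** Proposition 1 is the basic property of block-stochastic matrices [17, 20].

Theorem 5 builds on Backhausz and Szegedy [1]. They proved, without a rate, that almost eigenvectors of random regular graphs are Gaussian. The comparison of star and edge entropies, and its analysis by adding a Gaussian wave, are their ideas. We need planted classes and a polynomial rate. For this we add a Gaussian field with polynomial correlation length, and prove a stability estimate from the I-MMSE identity [10].

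Attaching trees through boundary weights and resampling boundary edges come from the local laws for regular graphs [5, 12]. Huang and Xu [11] prove a local law and eigenvector delocalization for uncorrupted random lifts. Our resolvent estimates are proved here from scratch.

Steps 2–3 of the algorithm are a form of non-Gaussian component analysis [6, 19]. Step 5 resembles the small-set-flip decoder of [15].

### 4.1 Related models

Equitable random graphs were studied in [18]. Barucca [4] proposed to recover the communities from the exact eigenvector, and conjectured that the noiseless model has no detectability transition.

Bandeira et al. [2] and Kunisky and Yu [14] conjecture that detection below the threshold is hard after $\delta n$ random rewirings. They give lower bounds against semidefinite programs, and Yu [21] studies polynomial threshold tests. Theorem 2 does not contradict these conjectures.

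**Other approaches to robustness.** For block models that are not equitable, the algorithms of [3, 9] tolerate a small linear number of adversarial edits. They work only above the threshold.

### 4.2 A comparison of the recovery conditions on an example

Take two equal classes, with 4 neighbors inside the class and 3 outside. Then $d=7$ and $\lambda=1$.

**Theorem 2** requires $\lambda^2<4(d-1)$, that is $1<24$, and so it applies.

**Brito, Dumitriu, Ganguly, Hoffman, Tran** [7] require the opposite inequality.

**Local statistics programs** [2, 14] are robust when they succeed. At the levels analyzed in those papers, they fail here even without noise.

**Exact eigenvector methods** [4, 2, 14] need $\hat A=A$. Undoing the edits by exhaustive search takes time $n^{\Theta(t)}$, which is polynomial only for bounded $t$.

## 5 Conclusion

Equitable block models strictly below the threshold can be clustered in polynomial time under polynomially many adversarial edits, with an error of optimal order. The planted eigenvectors are identified by the distribution of their entries, and this survives after their eigenvalues have been perturbed.

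We have not treated the boundary case $\lambda^2=4(d-1)$, and we have not found the largest tolerable $t$. Heuristically, $t$ edits mix a planted vector with about $t$ spurious ones. The analogy with finding a planted vector in a random subspace [16] then suggests a barrier near $t=\sqrt n$.

## 6 Graph and resolvent results

We work in the configuration model. A node of class $k$ has $B_{kl}$ half-edges of *type* $(k,l)$, and these are matched uniformly with the half-edges of type $(l,k)$. The result is simple with probability bounded away from zero [13], and is then uniform. It therefore suffices to prove our statements in this model. We write $N[F]$ for a set $F$ together with its neighbors in $A$.

### 6.1 Small sets

**Lemma 1.** *There is a constant $\beta>0$ such that w.h.p.:*

*(a) Every set of $u\le\beta n$ nodes spans at most $(1+1/b_0)u$ edges.*

*(b) Every set $D$ with $|D|\le\beta n/(d+1)$ has at least $|D|/2$ unique neighbors, that is, nodes outside $D$ joined to $D$ by exactly one edge.*

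**Proof.** The expected number of sets of size $u$ that violate (a) is at most $(en/u)^u(Cu/n)^{(1+1/b_0)u}$. For small $\beta$, these bounds sum to $o(1)$.

For (b), let $D$ span $e$ edges and have $N_1$ unique neighbors. It has at most $(d|D|-2e+N_1)/2$ outside neighbors, and $N[D]$ spans at least $d|D|-e$ edges. By (a),
$$d|D|-e\le|D|+\tfrac12(d|D|-2e+N_1)+(d+1)|D|/b_0 .$$
Hence $N_1\ge(d-2-2(d+1)/b_0)|D|\ge|D|/2$. $\square$

**Proof of Proposition 6.** Let $D$ be the current set of mislabeled nodes. Every unique neighbor of $D$ outside $S$ is violated, and every violated node lies in $N[D]\cup S$. The number of violations starts at $o(n)$ and decreases, while $|D|$ changes by at most $b_0$ per step. By Lemma 1(b), $|D|=o(n)$ throughout.

Consider a component of the subgraph induced on $N[D]$, with $u>b_0$ nodes. By Lemma 1(a), deleting at most $u/b_0+1$ nodes makes it a forest. Deleting at most $u/b_0$ more splits the forest into parts of size at most $b_0$. So there is a set $Z$ with $|Z|\le3|N[D]|/b_0$ such that all components of $N[D]\setminus Z$ have at most $b_0$ nodes. Correcting the labels in one such component is an allowed move.

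None of these moves creates a violation outside $S\cup N[Z]$, and each violation outside this set is removed by one of them. Any node $w$ is affected by at most $1+\deg_{\hat A}(w)$ moves. The net gains of the moves therefore sum to at least
$$\tfrac12|D|-(d+2)\big(|S|+|N[Z]|\big)-2t\ \ge\ \tfrac14|D|-(2d+6)t .$$
When the search stops, this sum is not positive. $\square$

### 6.2 Open graphs

Let $z=\lambda+i\eta$ with $\eta>0$. Let $\zeta$ be the root of $(d-1)\zeta^2-z\zeta+1=0$ with $|\zeta|^2<1/(d-1)$. It has $\operatorname{Im}\zeta<0$. Because $\lambda^2<4(d-1)$, it extends smoothly to $\eta=0$, where $|\zeta|^2=1/(d-1)$ and still $\operatorname{Im}\zeta<0$. Set
$$g=\frac1{z-d\zeta}=\frac\zeta{1-\zeta^2}.$$

An *open graph* $H$ is a set of nodes with a partial matching of their half-edges that respects types. Its unmatched half-edges are called *ports*. When nodes are deleted, the half-edges that were matched to them become ports. Let $E$ be the node-by-port incidence matrix, and define
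$$G^H=(z-A_H-\zeta EE^T)^{-1},\qquad Q^H=E^TG^HE,\qquad r_b^H=Q^H_{bb}-g .$$
Both matrices are complex symmetric.

**Lemma 2.** *The following hold uniformly in $H$ and $\eta>0$.*

*(a) $\|G^H\|\le1/\eta$, $\ \|Q^H\|\le C$, and $\|G^HE\|^2\le C/\eta$.*

*(b) For any set $F$ of nodes, $\sum_b|r_b^H-r_b^{H-F}|\le C|F|$, where the sum is over the common ports.*

*(c) Let the node $o$ have no loop and exactly one port $b$. Let $R$ be the block of $Q^{H-o}-gI$ on the $d-1$ ports that were matched to $o$. Then*
$$|r_b^H-\zeta^2\operatorname{tr}R|\le C\Delta,\qquad\text{where }\ \Delta=\sum_{i\ne j}\big(|R_{ii}||R_{jj}|+|R_{ij}|\big).$$

**Proof.** (a) The imaginary part of $(G^H)^{-1}$ is $\eta I+|\operatorname{Im}\zeta|EE^T$. This gives the first bound. For $y=G^HE\psi$ it also gives
$$\eta\|y\|^2+|\operatorname{Im}\zeta|\,\|Q^H\psi\|^2\le\|Q^H\psi\|\,\|\psi\| .$$
Hence $\|Q^H\|\le\min(1/|\operatorname{Im}\zeta|,\,d/\eta)\le C$, and the third bound follows.

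(b) By the Schur complement formula, the blocks of $Q^H$ and $Q^{H-F}$ on the common ports differ by a matrix of rank at most $d|F|$. By (a), its nuclear norm is at most $C|F|$.

(c) Removing the weights $\zeta$ from the $d-1$ ports changes their block from $gI+R$ to
$$\tilde Q=(gI+R)\big(I+\zeta(gI+R)\big)^{-1}=\zeta I+(1-\zeta^2)^2R(I+\zeta_1R)^{-1},\tag{1}$$
where $\zeta_1=\zeta(1-\zeta^2)$. The Schur complement formula gives $G^H_{oo}=1/(z-\zeta-\mathbf 1^T\tilde Q\mathbf 1)$.

Put $s=\mathbf 1^TR(I+\zeta_1R)^{-1}\mathbf 1$ and $\Theta=\zeta_1(\mathbf 1\mathbf 1^T-I)$. Substituting (1) and using the Sherman–Morrison formula,
$$r_b^H=\frac{\zeta^2s}{1-\zeta_1s}=\zeta^2\,\mathbf 1^TR(I-\Theta R)^{-1}\mathbf 1 .$$
Since $\Theta$ has zero diagonal, $\|R\Theta R\|\le C\Delta$. If $\Delta$ is below a small constant, then $(I-\Theta R)^{-1}=(I+\Theta R)(I-(\Theta R)^2)^{-1}$ is bounded. The claim then follows from
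$$R(I-\Theta R)^{-1}=R+R\Theta R(I-\Theta R)^{-1}.$$
For larger $\Delta$, the claim follows from (a). $\square$

Let $\mathcal G$ be the open graph obtained from $A$ by cutting $M$ uniformly chosen edges for each pair $\{k,l\}$ with $B_{kl}>0$. It has $M$ or $2M$ ports of each type, and it is uniform among open graphs on $[n]$ with these port counts.

**Exchangeability.** Let $F$ be the ball of a given radius around a given set of nodes in $\mathcal G$, and let $H=\mathcal G-F$. Condition on $F$, on the edges and ports of $\mathcal G$ inside $F$, and on $H$. Then the half-edges leaving $F$ are matched to a uniformly random tuple of distinct ports of $H$ of the appropriate types. Indeed, every such tuple gives the same port counts and the same ball.

For a type $a=(k,l)$, let $u_a$ and $w_a$ be the averages of $r_b^{\mathcal G}$ and $|r_b^{\mathcal G}|^2$ over the ports of type $a$. Put $\mu_a=\rho_kB_{kl}/d$ and $\nu=\sum_a\mu_aw_a$.

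**Lemma 3.** *Let $\eta\ge1/n$. With probability at least $1-CM^{-1/10}\log n$, we have $\nu\le M^{-2/5}$. The same holds with $M$ replaced everywhere by $\lfloor\sqrt n\rfloor$.*

**Proof.** Define a matrix $\mathcal N$ on types by
$$(\mathcal Nf)_{(k,l)}=\sum_j\big(B_{kj}-1_{j=l}\big)f_{(j,k)} .$$
It satisfies $\mu^T\mathcal N=(d-1)\mu^T$.

*Step 1: $\|(I-\zeta^2\mathcal N)^{-1}\|\le C$.* Suppose $f=\zeta^2\mathcal Nf$, and put $\Phi_k=\sum_jB_{kj}f_{(j,k)}$. Then
$$(1-\zeta^4)f_{(l,k)}=\zeta^2\Phi_l-\zeta^4\Phi_k .$$
Summing with weights $B_{kl}$ gives $B\Phi=(\zeta^{-2}+(d-1)\zeta^2)\Phi$.

An eigenvalue in the bulk would require $|\zeta^2|=(d-1)^{-1/2}$. The eigenvalue $d$ would require $\zeta^2\in\{1,1/(d-1)\}$. Both are impossible, since $|\zeta|^2\le1/(d-1)$ and $\zeta$ is not real. So $\Phi=0$ and $f=0$. The uniform bound follows by compactness of $\eta\in[0,\infty]$.

*Step 2: a contraction.* Choose a uniform port $b$ of type $a$, at a node $o$. With probability $1-O(M/n)=1-O(1/M)$, this node has no loop and no other port. Let $H=\mathcal G-o$, with averages $u',w',\nu'$. By Lemma 2(b), they differ from $u,w,\nu$ by $O(1/M)$.

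Exchangeability and $\|Q^H\|_F^2\le CM$ give $\mathbb E[\Delta^2\mid H]\le C(\nu'^2+1/M)$. By Lemma 2(c),
$$\mathbb E[r_b\mid H]=\zeta^2(\mathcal Nu')_a+O(\nu'+M^{-1/2}),\tag{2}$$
$$\mathbb E[|r_b|^2\mid H]\le|\zeta|^4(\mathcal Nw')_a+C\big(\|u'\|^2+\nu'^{3/2}+M^{-1/2}\big).\tag{3}$$
On the other hand, $\mathbb E[r_b\mid\mathcal G]=u_a$ and $\mathbb E[|r_b|^2\mid\mathcal G]=w_a$.

Let $\chi=\chi(\nu)$ be a Lipschitz cutoff that equals 1 on $[0,\nu_0]$ and vanishes above $2\nu_0$. Let $f=(I-\zeta^2\mathcal N)u$, so that $\|f\|\le C\sqrt\nu$. We have
$$\mathbb E\,\chi|f_a|^2=\mathbb E\,\chi\,\overline{f_a}\,\big(r_b-\zeta^2(\mathcal Nu)_a\big).$$
Replace $u,\nu$ by $u',\nu'$ on the right, apply (2), and change back. With Step 1, this yields
$$\mathbb E\,\chi\|u\|^2\le C\,\mathbb E\,\chi\nu^{3/2}+O(M^{-1/2}).$$
Treat (3) in the same way, sum with weights $\mu_a$, and use $(d-1)|\zeta|^4\le1/2$. We get
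$$\mathbb E\,\chi\nu\le\tfrac12\mathbb E\,\chi\nu+C\,\mathbb E\,\chi\nu^{3/2}+O(M^{-1/2}).$$
Only the constant in the last term depends on $\nu_0$. Fixing $\nu_0$ small enough gives $\mathbb E\,\chi\nu=O(M^{-1/2})$. Hence, for every $\eta>0$,
$$\Pr\big(M^{-2/5}<\nu\le\nu_0\big)\le CM^{-1/10}.\tag{4}$$

*Step 3: continuity.* Since $|r_b|\le2/\eta$, we have $\nu\le\nu_0$ whenever $\eta$ is at least some constant $\eta_*$. In that range (4) suffices.

Below $\eta_*$, Lemma 2(a) gives $\|\partial_\eta Q^{\mathcal G}\|\le C/\eta$. We can therefore descend from $\eta_*$ to the given $\eta$ through $O(\log n)$ fixed values, with $\nu$ changing by at most $\nu_0/2$ at each step. Apply (4) at each of these values. $\square$

The *star* of a node is the list of the node and its $d$ neighbors. Let $G_{\rm tree}(z)$ be the matrix on a star with entries $g\zeta^{\operatorname{dist}(\cdot,\cdot)}$, and let
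$$\mathcal F(z)=-\log|\zeta|-(d/2-1)\log|1-\zeta^2| .$$

**Lemma 4.** *Let $\varepsilon=n^{-1/(200d)}$ and $z=\lambda+i\varepsilon$. W.h.p.,*
$$\frac1n\sum_o\big\|[(z-A)^{-1}]_{{\rm star}(o)}-G_{\rm tree}(\lambda)\big\|\le C\varepsilon,\qquad\frac1n\log|\det(z-A)|\le\mathcal F(\lambda)+C\varepsilon .$$

**Proof.** Consider any $\eta\ge\varepsilon$, and form $\mathcal G$ with $\lfloor\sqrt n\rfloor$ in place of $M$. A uniform node $o$ has no port and no loop with probability $1-O(n^{-1/2})$. Let $R$ be the block of $Q^{\mathcal G-o}-gI$ on the $d$ ports matched to $o$. By exchangeability and Lemmas 2(b) and 3, $\mathbb E\|R\|^2\le Cn^{-1/22}$.

With $\tilde Q$ as in (1), the blocks of $G^{\mathcal G}$ on the star are
$$G_{oo}=\frac1{z-\mathbf 1^T\tilde Q\mathbf 1},\qquad G_{oo}\tilde Q\mathbf 1,\qquad\tilde Q+G_{oo}\tilde Q\mathbf 1\mathbf 1^T\tilde Q .$$
For small $R$ they equal $G_{\rm tree}(z)+O(\|R\|)$, and they are always $O(1/\eta)$. Also, $G^{\mathcal G}-(z-A)^{-1}$ has rank $O(\sqrt n)$ and norm at most $2/\eta$. Therefore
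$$\mathbb E\big\|[(z-A)^{-1}]_{{\rm star}(o)}-G_{\rm tree}(z)\big\|\le C(1+1/\eta)\,n^{-1/44}.\tag{5}$$
At $\eta=\varepsilon$ this is $o(\varepsilon)$. Markov's inequality and the smoothness of $\zeta$ give the first claim.

The $\eta$-derivatives of $\frac1n\log|\det(z-A)|$ and of $\mathcal F(z)$ are $-\frac1n\operatorname{Im}\operatorname{tr}(z-A)^{-1}$ and $-\operatorname{Im}g$. At $\eta=1/\varepsilon$, both functions equal $\log(1/\varepsilon)+O(\varepsilon)$. Integrating (5) over $[\varepsilon,1/\varepsilon]$ and applying Markov's inequality gives the second claim. $\square$

### 6.3 Delocalization

In this subsection $\eta=M/n$ and $L=\lceil4\tau\rceil$. Note that $\tau\le2M^{1/25}$.

For a ball $F$ in $\mathcal G$, let $\mathcal B$ be the set of ports of $H=\mathcal G-F$ that were matched to $F$. Call $b\in\mathcal B$ *exceptional* if
$$|Q^H_{bb'}-g\,1_{b=b'}|>M^{-1/10}\quad\text{for some }b'\in\mathcal B .$$

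**Lemma 5.** *Fix $\ell_0$. W.h.p., every ball of radius at most $\ell_0$ around a set of at most $2L$ nodes has at most $4L/c$ exceptional ports.*

**Proof.** Fix the set and the radius. Both $|F|$ and $|\mathcal B|$ are $O(\tau)$. Call a port of $H$ *bad* if $|r_b^H|>M^{-1/10}$. On the event of Lemma 3, Lemma 2(b) shows that $H$ has at most $CM^{4/5}$ bad ports. It thus suffices to bound the failure probability given any $H$ with this property.

Call two distinct ports *linked* if $|Q^H_{bb'}|>M^{-1/10}$. Since $\|Q^H\|\le C$, each port is linked to at most $CM^{1/5}$ others.

Reveal the ports of $\mathcal B$ in a fixed order. By exchangeability, each is bad or linked to an earlier one with conditional probability at most $CM^{-1/5}$. The probability that this happens at least $j=\lceil L/c\rceil$ times is at most
$$(C\tau M^{-1/5})^j\le M^{-j/10}\le n^{-2.5L}.$$
The same bound holds in the reverse order, and every exceptional port is counted in one of the two orders. A union bound over the radii and the at most $(n+1)^{2L}$ sets completes the proof. $\square$

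**Proof of Proposition 3.** Choose a constant $j_0$ such that
$$\Big(1+\frac1{4d+4}\Big)^{j_0}>2(d+1)+\frac{8j_0}c,\tag{6}$$
and put $\ell_0=2j_0$. W.h.p. $A$ satisfies Lemma 1, and the conclusion of Lemma 5 holds for at least half of the ways of cutting edges. Fix such an $A$.

Let $D_0$ consist of $L$ nodes with the largest $|y_v|$, and let $\theta$ be the smallest of these values. Suppose that $\theta^2>C_0\mathcal E$. We derive a contradiction for large $C_0$.

*Large values spread.* Put $\theta_j=\theta(4d)^{-j}$. Obtain $D_{j+1}$ from $D_j$ by adding all nodes within distance 2 of $D_j$ that have $|y_v|\ge\theta_{j+1}$.

For $j<j_0$, the set $D_j$ has at least $|D_j|/4$ unique neighbors $w$ outside $S$. At each of them, $|((A-\lambda)y)_w|\le\sqrt{\mathcal E}\le\theta_j/2$. One term of this sum has size at least $\theta_j$, so some node of $N[w]\setminus D_j$ has $|y_v|\ge\theta_{j+1}$. Hence
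$$|D_{j+1}|\ge\Big(1+\frac1{4d+4}\Big)|D_j| .$$

*Choice of the cut edges.* Let $Z=S\cup D_0$, so that $|Z|\le2L$. By Markov's inequality and a union bound, we can cut the edges so that:

- the conclusion of Lemma 5 holds;
- no cut edge touches a node within distance $\ell_0$ of $Z$;
- the sum of $y_v^2$ over the ends of the cut edges is at most $C\eta\|y\|^2$.

At most $2(d+1)L$ nodes are within distance 1 of $Z$. So by (6) there are a radius $1\le\ell<\ell_0$ and a node $v\in D_{j_0}$, at distance $\ell+1$ from $Z$, that carries a non-exceptional port $b$ of the ball $F$ of radius $\ell$ around $Z$.

*A real vector is small at such a port.* For each port $b'$ of $H=\mathcal G-F$, let $v(b')$ be its node and $o(b')$ the other end of its edge in $A$. Put $\psi_{b'}=y_{o(b')}-\zeta y_{v(b')}$. On the nodes of $H$,
$$(G^H)^{-1}y=E\psi+(z-A)y .$$
Apply $G^H$ and evaluate at $v$. By Lemma 2(a) and $S\subset F$, the last term contributes $O(\sqrt{\mathcal E})$. So do the ports outside $\mathcal B$. On $\mathcal B$ we have $|\psi_{b'}|\le2\theta$, because both ends lie outside $D_0$. As $b$ is not exceptional,
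$$y_v=g\,(y_{o(b)}-\zeta y_v)+O\big(\tau M^{-1/10}\theta+\sqrt{\mathcal E}\big).$$
Since $g/(1+g\zeta)=\zeta$, this says that $|y_v-\zeta y_{o(b)}|\le o(\theta)+C\sqrt{\mathcal E}$.

The vector $y$ is real and $\operatorname{Im}\zeta$ is bounded away from zero. Hence $|y_v|\le o(\theta)+C\sqrt{\mathcal E}$. For large $C_0$, this contradicts $|y_v|\ge\theta_{j_0}$. $\square$

**Proof of Proposition 4.** (a) Let $x$ be a column of $X_\lambda$. The real vector $f=(\lambda-\hat A)x$ is supported on $S$. Put $y=(z-\hat A)^{-1}f$. By the spectral theorem,
$$\|(I-P)x\|^2\le2\|y\|^2,\qquad\eta\|y\|^2=|\operatorname{Im}f^Ty| .$$
Outside $S$ we have $(\lambda-A)y=-i\eta y$. Apply Proposition 3 to the real and imaginary parts of $y$. It gives a set $Z\supset S$ of size $O(\tau)$ outside which $|y_v|\le C\sqrt\eta\,\|y\|$.

Let $F=N[Z]$. The edges leaving $F$ are unedited and have both ends outside $Z$. Summation by parts over $F$ gives
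$$f^Ty=\sum_{v\in F}x_v\big((\lambda-\hat A)y\big)_v+O\big(\tau\sqrt\eta\,\|y\|\big)=x^Tf-i\eta\sum_{v\in F}x_vy_v+O\big(\tau\sqrt\eta\,\|y\|\big).$$
The number $x^Tf$ is real. So $\eta\|y\|^2\le C\tau\sqrt\eta\,\|y\|$, that is, $\|y\|^2\le C\tau^2/\eta$.

(b) Every $y$ in the range of $P$ has $\mathcal E\le2\eta\|y\|^2$. Suppose that $j=\lfloor4C_0\tau\rfloor+1$ nodes have $P_{vv}\ge\theta>0$. Let $y=\sum\pm Pe_v/\sqrt{P_{vv}}$, summed over these nodes with independent random signs.

Then $\mathbb E\|y\|^2=j$, so $\|y\|^2\le4j$ with probability at least $3/4$. Each of the $j$ nodes has $y_v^2\ge\theta$ with probability at least $1/2$, so at least $j/4$ of them do with probability at least $1/3$. Both events can occur together, and Proposition 3 then gives $\theta\le8C_0\eta j$. Finally, $m=\operatorname{tr}P$. $\square$

## 7 Entropy results and the proof of Theorem 2

### 7.1 An information inequality

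A *random star of class $k$* is the star of a uniform node of class $k$, with its half-edges listed by type and in uniformly random order within each type.

For a coloring $a\in\mathcal A^n$, let $P_k$ be the law of the colors on a random star of class $k$. Let $P_{kl}$ be the law of the colors at the two ends of a uniform half-edge of type $(k,l)$. With $\operatorname{Ent}$ denoting Shannon entropy, define
$$\Sigma(a)=\sum_k\rho_k\operatorname{Ent}(P_k)-\frac12\sum_{k,l}\rho_kB_{kl}\operatorname{Ent}(P_{kl}).$$

**Lemma 6.** *If $|\mathcal A|^{d+1}\le n^{1/4}$, then w.h.p. $\sum_ae^{-n\Sigma(a)}\le e^{n^{2/3}}$.*

**Proof.** Before drawing the matching, assign to each node its own color and the color it expects at the other end of each half-edge. These patterns have $e^{O(n^{1/4}\log n)}$ possible frequency tables. Each table determines the laws $P_k$ by symmetrization. By concavity of entropy, it accounts for at most $\exp\sum_kn_k\operatorname{Ent}(P_k)$ assignments.

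Let $N=n_kB_{kl}$, and let $N_{ij}$ count the half-edges of type $(k,l)$ with color pair $(i,j)$. For $k\ne l$, the matching agrees with the assignment with probability at most
$$\frac{\prod N_{ij}!}{N!}\le(N+1)^{|\mathcal A|^2}e^{-N\operatorname{Ent}(P_{kl})}.$$
For $k=l$ the probability is at most $(N\prod N_{ij}!/N!)^{1/2}$, because $\sqrt{j!/j}\le(j-1)!!\le\sqrt{j!}$ for even $j\ge2$.

So the sum has expectation $e^{O(n^{1/4}\log n)}$, and Markov's inequality applies. $\square$

Put $\alpha=\lambda/d$, and define
$$\mathbb V=\Big\{x\in\mathbb R^{d+1}:\sum_{i=1}^dx_i=\lambda x_0\Big\},\qquad q(u,v)=\frac{u^2-\lambda uv+(d-1)v^2}{d(1-\alpha^2)} .$$
The form $q$ is positive definite because $\lambda^2<4(d-1)$. We give $\mathbb V$ the norm
$$\|x\|^2=\sum_{i=1}^dq(x_0,x_i)=x_0^2+\frac{d-1}{d(1-\alpha^2)}\sum_{i=1}^d(x_i-\alpha x_0)^2 .\tag{7}$$
Let $\Gamma$ be standard Gaussian on $\mathbb V$. Each pair $(\Gamma_0,\Gamma_i)$ has unit variances and correlation $\alpha$. It is therefore standard Gaussian for the squared norm
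$$\frac{u^2-2\alpha uv+v^2}{1-\alpha^2}=q(u,v)+q(v,u).\tag{8}$$

Two direct calculations connect $\Gamma$ with Lemma 4. First, $-\operatorname{Im}G_{\rm tree}(\lambda)=\varsigma^2\operatorname{Cov}(\Gamma)$, where $\varsigma^2=-\operatorname{Im}g(\lambda)>0$. Second, with $h$ denoting differential entropy,
$$\begin{aligned}h(\Gamma_{0:d-1})-\tfrac d2h(\Gamma_0,\Gamma_1)&=\tfrac12\big[(\tfrac d2-1)\log(1-\alpha^2)+(d-2)\log d-(d-1)\log(d-1)\big]\\&=-\mathcal F(\lambda).\end{aligned}\tag{9}$$
The last equality uses $|1-\zeta^2|^2=d^2(1-\alpha^2)/(d-1)^2$ at $\eta=0$.

Now let $y$ be as in Theorem 5. Let $V^{kl}$ be its pair of values along a uniform half-edge of type $(k,l)$. Thus $V^{lk}$ has the law of $V^{kl}$ reversed. Let $\xi^k$ be its values on a random star of class $k$, with the last coordinate changed so that $\xi^k\in\mathbb V$. This vector is bounded, and the change has mean absolute value $O(n^{-1/4})$. With $I$ denoting mutual information, define
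$$\Psi(s^2)=\sum_k\rho_k\,I(\xi^k;\,s\xi^k+\Gamma)-\frac12\sum_{k,l}\rho_kB_{kl}\,I\big(V^{kl};\,sV^{kl}+(\Gamma_0,\Gamma_1)\big).$$

**Lemma 7.** *W.h.p., $\Psi(s^2)\ge-C\sqrt\varepsilon$ for all such $y$ and all $s\in[0,1]$.*

**Proof.** Let $\mathcal A$ be the integers in $[-\varepsilon^{-2},\varepsilon^{-2}]$. Fix a graph that satisfies Lemmas 4 and 6. With $z=\lambda+i\varepsilon$, let $\gamma$ be a centered Gaussian vector with covariance
$$-\varsigma^{-2}\operatorname{Im}(z-A)^{-1}=\varsigma^{-2}\varepsilon\big((A-\lambda)^2+\varepsilon^2\big)^{-1}.$$
Put $Y=sy+\gamma$ and $a_v=\lfloor Y_v/\varepsilon+\omega_v\rfloor$, with $\omega_v$ independent and uniform on $[0,1]$.

Let $\mathcal O$ be the event that $\gamma^T\operatorname{Cov}(\gamma)^{-1}\gamma$ lies in $[n(1-\varepsilon),n(1+\varepsilon)]$. With probability $1-o(1)$, the event $\mathcal O$ holds and $a\in\mathcal A^n$.

*No coloring is likely.* The probability of rounding to a given coloring, as a function of $Y$, has integral $\varepsilon^n$. Bounding the density of $Y$ on $\mathcal O$ and using Lemma 4, we get for every coloring $a'$
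$$\Pr(a=a',\,\mathcal O)\le\exp n\Big[-\tfrac12\log\frac{2\pi e}{\varsigma^2\varepsilon}+\mathcal F(\lambda)+C\varepsilon\Big].\tag{10}$$

*The empirical laws.* We compare the first $d$ coordinates under $P_k$ with the same randomized rounding of $(s\xi^k+\Gamma)_{0:d-1}$. Likewise, we compare $P_{kl}$ with the rounding of $sV^{kl}+(\Gamma_0,\Gamma_1)$. Both Gaussian covariances are nonsingular. So by Lemma 4, the expected empirical laws are within $C\varepsilon$ of these targets in total variation.

Given $Y$, each empirical frequency has variance $O(1/n)$, and its conditional mean is a $C/(\varepsilon\sqrt n)$-Lipschitz function of $Y$. Since $\|\operatorname{Cov}\gamma\|\le C/\varepsilon$, the Gaussian Poincaré inequality bounds its total variance by $C/(n\varepsilon^3)$. There are $O(n^{1/4})$ frequencies. Hence, with probability $1-o(1)$, the empirical laws themselves are within $C\varepsilon$ of the targets. Their entropies are then within $C\varepsilon\log n$ of the target entropies, since the Gaussian tails outside $\mathcal A$ are negligible.

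Before rounding, each target has a density whose logarithm has gradient $O(1+\|x\|)$. In dimension $j$, its rounding therefore has entropy $h-j\log\varepsilon+O(\varepsilon)$.

*The last coordinate of the star.* On $\mathcal O$,
$$\|(A-\lambda)\varepsilon a\|\le\|(A-\lambda)\gamma\|+n^{1/4}+C\varepsilon\sqrt n\le\frac{\sqrt{n\varepsilon}}\varsigma\,(1+C\sqrt\varepsilon).$$
Apply Gibbs' inequality with a discrete Gaussian centered at the value that would make $(A-\lambda)a$ vanish at the center of the star. The conditional entropy of the last color given the others, averaged over $k$, is at most
$$\log\Big(1+\sqrt{\frac{2\pi}{\varsigma^2\varepsilon}}\Big)+\frac{\varsigma^2\varepsilon}{2n}\|(A-\lambda)a\|^2\le\tfrac12\log\frac{2\pi e}{\varsigma^2\varepsilon}+C\sqrt\varepsilon .$$

We add these estimates. The rounding terms $\pm d\log\varepsilon$ cancel. By (9), with probability $1-o(1)$,
$$\Sigma(a)\le\Psi(s^2)-\mathcal F(\lambda)+\tfrac12\log\frac{2\pi e}{\varsigma^2\varepsilon}+C\sqrt\varepsilon .$$
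Lemma 6 bounds the number of colorings that satisfy this inequality. Multiplying that number by (10) gives
$$\tfrac12\le\exp\big(n\Psi(s^2)+Cn\sqrt\varepsilon+n^{2/3}\big),$$
which is the claim. $\square$

### 7.2 Proof of Theorem 5

*Step 1: the rest of the star says little about an edge.* Write $\xi_{0i}=(\xi_0,\xi_i)$. By the I-MMSE identity [10], the derivative of $I(\xi;s\xi+\Gamma)$ in $s^2$ is half the minimum mean square error of estimating $\xi$. The error is measured in the norm for which the noise is standard.

By (7), the error for a star is the sum of the $q$-errors on its $d$ edges. By (8), edge reversal and $\rho_kB_{kl}=\rho_lB_{lk}$, half the weighted sum of the edge errors equals the weighted sum of their $q$-errors.

We may replace each $V^{kl}$ by the corresponding $\xi^k_{0i}$ at a cost $O(n^{-1/4})$. Indeed, the loss is bounded and Lipschitz, and shifting a Gaussian observation changes its law in total variation by at most a constant times the shift.

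For each edge we are now comparing two estimates of $\xi^k_{0i}$, one from the noisy star and one from the noisy edge alone. By the Pythagorean identity for conditional expectations,
$$\Psi'(s^2)=-\frac12\sum_{k,i}\rho_k\,\delta_{k,i}(s)+O(n^{-1/4}),$$
where
$$\delta_{k,i}(s)=\mathbb E\,q\Big(\mathbb E[\xi^k_{0i}\mid s\xi^k+\Gamma]-\mathbb E[\xi^k_{0i}\mid(s\xi^k+\Gamma)_{0i}]\Big)\ge0 .$$

Let $J=2K$ and $s_0=\varepsilon^{1/(4J+4)}$, so that $s_0\le n^{-1/(2000dK)}$. We have $\Psi(0)=0$, and $\Psi(s_0^2)\ge-Cs_0^{2J+2}$ by Lemma 7. So for some $s\in[s_0/2,s_0]$,
$$\delta_{k,i}(s)\le Cs^{2J}\quad\text{for all }k,i.\tag{11}$$

*Step 2: the cumulants split.* Fix $k$ and write $\xi=\xi^k$. Let $e$ and $f_i$ be the vectors of $\mathbb V$ that represent the functionals $x_0$ and $x_i-\alpha x_0$. By (7), $e$ is a unit vector and $f_1,\dots,f_d$ form a centered regular simplex in $e^\perp$. Let $\Pi_i$ be the projection onto $\mathbb V_i=\operatorname{span}(e,f_i)$. Observing $(x_0,x_i)$ is the same as observing $\Pi_ix$.

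The posterior mean of $\xi$ given $s\xi+\Gamma=x$ is $\nabla\Lambda(sx)$, where
$$\Lambda(w)=\log\mathbb E\exp\big(\langle w,\xi\rangle-s^2\|\xi\|^2/2\big).$$
The density of $s\xi+\Gamma$ is bounded below on the ball of radius 2, and $q$ is positive definite. So by (11), $\Pi_i\nabla\Lambda(sx)$ is within $Cs^J$ in $L^2$ of a function of $\Pi_ix$ on this ball. Hence
$$\iiint\big\|\Pi_i\nabla\Lambda(s(u+v))-\Pi_i\nabla\Lambda(s(u+v'))\big\|^2\,du\,dv\,dv'\le Cs^{2J},$$
where $u$ ranges over the unit ball of $\mathbb V_i$, and $v,v'$ over that of $\mathbb V_i^\perp$.

Replace $\nabla\Lambda$ by its Taylor polynomial of degree $J-1$. Since $\xi$ is bounded, the error is $O(s^J)$. All norms on polynomials of this degree are equivalent, so all coefficients of the resulting polynomial in $(u,v,v')$ are $O(s^J)$.

The part of degree $j-1$ carries a factor $s^{j-1}$, and $\nabla^j\Lambda(0)=\kappa_j+O(s^2)$, where $\kappa_j$ is the $j$-th cumulant tensor of $\xi$. Setting $v'=0$ and polarizing, we find for $2\le j\le J$ and every $i$ that
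$$\kappa_j(u,v,\cdot,\dots,\cdot)=O(s)\quad\text{for all unit }u\in\mathbb V_i,\ v\in\mathbb V_i^\perp.\tag{12}$$
These are linear conditions on a fixed finite-dimensional space. So $\kappa_j$ is within $O(s)$ of a symmetric tensor $T$ that satisfies (12) with zero on the right.

*Step 3: solving the exact conditions.* Fix all but two arguments of $T$. The resulting symmetric matrix preserves every $\mathbb V_i$. It therefore preserves $\mathbb V_1\cap\mathbb V_2=\mathbb Re$, and then each line $\mathbb Rf_i$. No two $f_i$ are orthogonal, so the matrix is a scalar on $e^\perp$.

If $j\ge3$, this scalar is $T(f,f,x,\dots)$ for any unit $f\in e^\perp$. As $\dim e^\perp=d-1\ge2$, we may take $f\perp x$. Then $T(f,f,x,\dots)=T(f,x,f,\dots)=0$. So $T$ is a multiple of $e^{\otimes j}$.

The coordinate $\xi_0$ has the law of $y$ on class $k$. If half-edge $i$ has type $(k,l)$, then $\xi_i=\langle\alpha e+f_i,\xi\rangle$ has the law of $y$ on class $l$, up to the small change made when $i=d$. Therefore
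$$\kappa_j^{(l)}=\alpha^j\kappa_j^{(k)}+O(s)\qquad\text{whenever }B_{kl}>0\text{ and }3\le j\le J.$$
Since $|\alpha|<1$, taking the largest $|\kappa_j^{(l)}|$ shows that all these cumulants are $O(s)$.

For $j=2$, the value $T(\alpha e+f_i,\alpha e+f_i)$ does not depend on $i$. So two classes with a common neighboring class have the same variance up to $O(s)$. By Assumption 2, the graph of $B$ is connected and not bipartite, and any two classes are joined by a walk of even length. Hence all the variances agree up to $O(s)$. $\square$

### 7.3 Proof of Theorem 2

Assume that the conclusions of Propositions 4 and 6 and of Theorem 5 hold for every $\lambda\ne d$. These events depend only on $A$. Let $\hat A$ be any allowed graph.

*Steps 1–3 of the algorithm.* Fix $\lambda$ and put $W=U^TX_\lambda/n$. By Proposition 4(a),
$$W^TW=I+o(1),\qquad\|UW-X_\lambda\|_F^2=o(n).$$
By Proposition 4(b), $m\le M^2$, and step 2 sets only $O(\tau)$ rows to zero.

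Take a unit vector $a\in\mathbb R^m$ and let $y=\tilde Ua$. Then $\|y\|_\infty\le M$. Outside $O(\tau)$ nodes, $(A-\lambda)y$ agrees with $(\hat A-\lambda)Ua$. Thus
$$\|(A-\lambda)y\|^2\le M^2/n+C\tau M^2,$$
and Theorem 5 applies to $y/M$.

Moments and cumulants are polynomials in one another. So, up to order $2K$, the cumulants of $y_v$ for uniform $v\in[n]$ are within
$$\delta_n=CM^{2K}n^{-1/(2000dK)}$$
of those of $\bar y_{\sigma(v)}$ plus an independent centered Gaussian. The Gaussian does not affect cumulants of order three or more.

By Proposition 1, $\|(B-\lambda)\bar y\|\le CMn^{-1/4}$. The component of $\bar y$ along $\phi_i$ is $(W^Ta)_i+O(\sqrt{\tau/n})$. Hence
$$\bar y=\sum_i(W^Ta)_i\,\phi_i+O(Mn^{-1/4}).$$
Let $T_j^0$ be the $j$-th cumulant tensor of $(\phi_1(k),\dots,\phi_p(k))$ for $k\sim\rho$. We have shown that
$$T_j(a,\dots,a)=T_j^0(W^Ta,\dots,W^Ta)+O(\delta_n).$$
By polarization, the two tensors differ in Frobenius norm by at most $Cm^K\delta_n\le CM^{4K}n^{-1/(2000dK)}=o(1)$. Therefore
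$$\sum_jT_jT_j^T=W\,\Omega\,W^T+o(1),\qquad\text{where }\ \Omega=\sum_{j=3}^{2K}T_j^0(T_j^0)^T .$$

The fixed matrix $\Omega$ is positive definite. Otherwise, some combination of the $\phi_i$ with unit variance would have vanishing cumulants of orders $3,\dots,2K$, and hence Gaussian moments up to order $2K$. But it takes at most $K$ values, so some nonzero polynomial of degree $K$ has mean square zero under its law. This is impossible for a Gaussian of unit variance.

The Davis–Kahan theorem [8] now gives $\hat W=WO_\lambda+o(1)$ for an orthogonal matrix $O_\lambda$. Thus
$$\|\hat X_\lambda-X_\lambda O_\lambda\|_F^2=o(n).$$

*Step 4.* Place the matrices $X_\lambda O_\lambda$ side by side. The rows are constant on each class. Since the eigenvectors of $B$ form an orthonormal basis of $L^2(\rho)$, the rows of classes $k\ne l$ are at squared distance $1/\rho_k+1/\rho_l$.

Choosing the most accurate estimated row of each class gives K-means cost $o(n)$. So the best tuple has a center within $o(1)$ of each true row, and all but $o(n)$ nodes are clustered correctly.

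The true naming of the clusters leaves $o(n)$ violated nodes. A naming that differs from it by a permutation not preserving $B$ leaves a constant fraction violated. Step 4 therefore returns $\sigma$ with $o(n)$ errors, up to a renaming that preserves $B$.

*Step 5.* Proposition 6, applied to this renaming of $\sigma$, completes the proof. $\square$
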